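# On the Statistical Universality of Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for convex supervised learning from i.i.d. data, one-pass Mirror Descent (in its lazy form, with averaging) is universal for quadratic losses and for no other non-degenerate loss. With the absolute loss, its best rate over all regularizers is set by the Littlestone dimension rather than the VC dimension.

## 1 Introduction

Mirror Descent [12] is the standard one-pass method for convex learning outside Euclidean geometry. It reads each example once, takes a gradient step through a regularizer suited to the problem, and returns the average of its iterates. Its statistical guarantees usually come from regret bounds, by online-to-batch conversion.

Srebro, Sridharan and Tewari [16] proved that a suitable regularizer makes the regret nearly optimal for general constraint sets and data domains. They ended by asking whether the same holds for the statistical risk, so that every learnable convex problem could be learned in this way. Regret bounds cannot decide this question. Some problems are learnable from i.i.d. data but not online, and a method with large worst-case regret might still do well on them.

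We study the question for supervised learning and find that the answer depends on the loss. For quadratic losses, Mirror Descent attains the i.i.d. Rademacher complexity in every geometry, even where online learning is impossible. For every other non-degenerate loss, there is a problem that empirical risk minimization learns at rate $n^{-1/2}$ and on which Mirror Descent has constant error for *every* regularizer, step size and sample size. Total variation regression, discussed in [16], is such a problem.

We work with the lazy form of the algorithm, defined and compared with the projected form in Section 2. We first prove the guarantee for quadratic losses (Section 3). We then show that, for the absolute loss, the i.i.d. risk of Mirror Descent is bounded below in terms of the value of the *online* game (Section 4). A second construction handles all non-quadratic losses (Section 5) and completes the characterization (Section 6). In Section 7 we apply the results to binary classes, where the lower bounds are tight, and to Banach spaces. The longer proofs are in the Appendix.

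The closest earlier work is Sridharan's thesis [17, Chapter 8], which proves near-optimality of stochastic Mirror Descent when martingale type constants are controlled by their i.i.d. counterparts. Our results concern what happens without that assumption. Gatmiry, Schneider and Jegelka [9] removed the logarithmic factor from [16] in the $\sqrt n$ regime, using the lazy algorithm studied here. Cheng, Levy and Duchi [7] proved lower bounds for Euclidean regularizers, whereas ours cover all regularizers. For deterministic optimization, Bullins et al. [6] point out that lower bounds on regret need not constrain Mirror Descent itself. We overcome the same obstacle in the i.i.d. setting.

Several ingredients are known. In Euclidean space, averaged constant-step gradient descent is asymptotically unbiased for least squares and biased in general [4, 8]. Theorem 1 is a stochastic version of the equivalence between herding and Frank–Wolfe [3] (see [18] for related one-sample methods), combined with symmetrization as used for i.i.d. inputs and adversarial labels in [15]. Telescoping a convex function along a martingale is standard [14, 16]. The main new step is to make an i.i.d. run spend its time at the places where this telescoping finds large curvature. The conclusion is similar in spirit to the fact that private learning requires finite Littlestone dimension [2].

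## 2 Statistical Convex Learning Problem

Let $\mathcal W$ be a convex, centrally symmetric set of predictors, and let $\mathcal X$ be a set of linear functionals containing $0$. We assume that $\mathcal W$ is compact for pointwise convergence on $\mathcal X$. We write $\|\theta\|=\sup_{w\in\mathcal W}\langle\theta,w\rangle$ and normalize so that $\sup_{x\in\mathcal X}\|x\|=1$. The pair $(\mathcal W,\mathcal X)$ is *convex* if $\mathcal X$ is also convex and symmetric, as is assumed throughout [16].

A loss $\ell(p,y)$ is convex and 1-Lipschitz in $p\in[-1,1]$ for each label $y$. We write $\ell'$ for any fixed selection of subgradients, taking one-sided derivatives at $\pm1$.

**Definition 1.** A loss is *quadratic* if every $\ell(\cdot,y)$ is a polynomial of degree at most two on $[-1,1]$. It is *non-degenerate* if some $\ell(\cdot,y)$ is differentiable at $0$ with non-zero derivative.

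The learner receives $n$ i.i.d. examples $(x_t,y_t)$ and seeks a small risk $L(w)=\mathbb E\,\ell(\langle x,w\rangle,y)$. To avoid measurability issues, distributions are finitely supported. No bound depends on the size of the support.

Given a regularizer $\Psi$, fix a selection $M(\theta)\in\arg\max_{w\in\mathcal W}\{\langle\theta,w\rangle-\Psi(w)\}$. We require of $\Psi$ only that these maxima exist and be finite. Mirror Descent starts from $\theta_0=0$ and sets
$$w_t=M(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}-\ell'(\langle x_t,w_t\rangle,y_t)\,x_t,\qquad \bar w_n=\frac1n\sum_{t=1}^n w_t. \tag{1}$$
A step size $\eta$ is absorbed by replacing $\Psi$ with $\Psi/\eta$. The best guarantee the method can offer is
$$\mathrm{MD}_n(\ell)=\inf_{\Psi,M}\ \sup_{\text{distributions}}\Big(\mathbb E L(\bar w_n)-\inf_{w\in\mathcal W}L(w)\Big).$$
Thus $\Psi$ may depend on $n$, $\ell$, $\mathcal W$ and $\mathcal X$.

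Update (1) is the lazy form of Mirror Descent, also called dual averaging [13] or follow-the-regularized-leader on linearized losses. The update in [16] makes a Bregman projection after each step. The two agree when that projection is inactive, for instance when $\Psi$ is of Legendre type on $\mathcal W$. Our lower bounds are proved for (1).

With independent uniform signs $\sigma_i$, define
$$\mathcal R_n=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_ix_i\Big\|,\qquad \mathcal S_n=\sup_{\text{trees}}\mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_ix_i(\sigma)\Big\|.$$
In a tree, $x_i(\sigma)\in\mathcal X$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. By symmetrization and contraction, empirical risk minimization has expected excess risk at most $2\mathcal R_n$ for every loss (see [5]). For convex pairs, the value of the online game lies between $\mathcal S_n$ and $2\mathcal S_n$ [16, Theorem 4]. We ask which of these two quantities governs $\mathrm{MD}_n$.

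## 3 Mirror Descent and Quadratic Losses

For a quadratic loss, the average of the gradients is the gradient at the average. This permits an analysis that makes no use of regret or uniform convexity.

**Theorem 1.** *Let $\ell$ be quadratic and let $0\le\Psi\le A$ on $\mathcal W$. For every pair, distribution and $n$,*
$$\mathbb E L(\bar w_n)-\inf_{\mathcal W}L\le16\,\mathcal R_n+\frac{2+A}{n}\sum_{t=1}^n\frac1t.$$
*In particular, the choice $\Psi=0$ gives $\mathrm{MD}_n(\ell)\le24\,\mathcal R_n$.*

*If the labels include the two linear losses $\pm p$, then every learning rule has worst-case excess risk at least $\mathcal R_n/16$.*

Thus, over the class of convex quadratic losses, Mirror Descent is minimax optimal up to a constant in every geometry. For the squared loss alone, faster rates than $\mathcal R_n$ are sometimes possible, and we make no claim about those.

## 4 Statistical Risk and Online Value

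We next consider the absolute loss, which defines the class $\mathcal F_{\rm sup}$ of [16]. Here we allow a larger family of algorithms.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\ell(p,y)=|p-y|$ with $y\in[-2,2]$. For every pair, convex or not, and all $m,n\ge1$,*
$$\mathrm{MD}_n(\ell)\ \ge\ c\,\mathcal S_m^4\,\min\Big\{\mathcal S_m,\sqrt{m/n}\Big\}.$$
*The bound still holds if round $t$ uses its own regularizer $\Psi_t$, where the sequence $(\Psi_t)$ may be random but is independent of the sample.*

Taking $m=n$ gives $\mathrm{MD}_n(\ell)\ge c\,\mathcal S_n^5$. So Mirror Descent learns from i.i.d. data only if the problem is online learnable. The last sentence of the theorem covers dual averaging with any regularization schedule, as well as follow-the-perturbed-leader.

The proof uses a small fraction of the examples to steer $\theta_t$ toward a region where the prediction on one input $x$ is unstable. The remaining examples all have input $x$. We couple two label distributions that have the same median but opposite skew. Their optimal predictions at $x$ agree, yet one run always predicts at least as much as the other, and the instability separates their averages.

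## 5 Non-Quadratic Losses and Chords

The failure in Theorem 2 is not caused by the kink of the absolute loss.

**Theorem 3.** *Let $\ell$ be non-degenerate and not quadratic. There is $c_\ell>0$ such that, for every convex pair and every $n$,*
$$\mathcal S_n>1-c_\ell\quad\Longrightarrow\quad\mathrm{MD}_n(\ell)\ge c_\ell.$$
*The hard distributions use only scalar multiples of at most two inputs.*

When $\mathcal S_n$ is close to $1$, we can force the predictions on one input to be close to the two ends of their range in almost every round. The algorithm then effectively evaluates $\ell'$ at only two points. It behaves as if $\ell'$ were the chord through those points, and its average approaches the minimizer of the corresponding quadratic. We choose the distribution so that this is not the true minimizer.

## 6 Universality of Mirror Descent

Let $\mathcal W_{\rm TV}$ be the set of functions $w:[0,1]\to[-1,1]$ of total variation at most $2$. Let $\mathcal X_{\rm TV}$ be the absolute convex hull of the point evaluations.

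**Theorem 4.** *For a non-degenerate loss $\ell$, the following are equivalent.*

1. *The loss is quadratic.*
2. *$\mathrm{MD}_n(\ell)\le24\,\mathcal R_n$ for every pair and every $n$.*
3. *$\mathrm{MD}_n(\ell)\to0$ for every convex pair with $\mathcal R_n\to0$.*
4. *$\inf_n\mathrm{MD}_n(\ell)=0$ for the pair $(\mathcal W_{\rm TV},\mathcal X_{\rm TV})$.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

To bound $\mathcal R_n$ for the total variation pair, it suffices by convexity to consider evaluations at points $t_1\le\dots\le t_n$. Summation by parts gives
$$\sum_i\sigma_iw(t_i)\le\Big|\sum_{i\le n}\sigma_i\Big|+2\max_j\Big|\sum_{i\le j}\sigma_i\Big|.$$
By Doob's inequality, $\mathcal R_n\le5/\sqrt n$, so $3\Rightarrow4$.

Finally, $\mathcal W_{\rm TV}$ contains the $\pm1$-valued thresholds, so binary search gives $\mathcal S_n=1$ for all $n$. Theorem 3 now gives $4\Rightarrow1$. ∎

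## 7 Examples

**Binary classes.** Let $\mathcal H$ be a class of $\pm1$-valued functions on a finite set, with VC dimension $d_{\rm VC}\ge1$ and Littlestone dimension $d_{\rm L}$. Let $\mathcal W$ and $\mathcal X$ be the absolute convex hulls of $\mathcal H$ and of the evaluations. Then $\mathcal R_n=O(\sqrt{d_{\rm VC}/n})$, and $\mathcal S_m=1$ for $m\le d_{\rm L}$.

Moreover, $\mathcal S_n=O(\sqrt{d_{\rm L}/n})$ by [1]. By [9], if a finite-dimensional convex pair has online value at most $V/\sqrt n$ for all $n$, then some regularizer gives (1) average regret $O(V/\sqrt n)$. Hence $\mathrm{MD}_n(\ell)=O(\sqrt{d_{\rm L}/n})$ for every loss. Combining this with Theorems 1–3 gives the following for i.i.d. data.

| Method | Loss | Guarantee |
|---|---|---|
| Empirical risk minimization | any | $O(\sqrt{d_{\rm VC}/n})$ |
| Mirror Descent, $\Psi=0$ | quadratic | $O(\sqrt{d_{\rm VC}/n})$ |
| Mirror Descent, best $\Psi$ | absolute | $\Theta(\min\{1,\sqrt{d_{\rm L}/n}\})$ |
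| Mirror Descent, best $\Psi$ | non-degenerate, non-quadratic | $\Theta_\ell(d_{\rm L})$ examples for error $c_\ell/2$ |

The third row holds even if the inputs are restricted to $0$ and the evaluations themselves. The fourth includes the logistic and exponential losses, suitably scaled. Thresholds show that $d_{\rm L}$ can be arbitrarily large when $d_{\rm VC}=1$.

**Dual pairs.** Let $\mathcal X$ and $\mathcal W$ be the unit balls of a Banach space $E$ and its dual. We use three classical facts, all found in [14].

- $\mathcal R_n\to0$ if and only if $E$ has Rademacher type greater than $1$.
- If $E$ is superreflexive, some power of an equivalent norm on $E^*$ is uniformly convex. It gives Mirror Descent vanishing regret.
- If $E$ is not superreflexive, then for all $N$ and $\delta>0$ there are $e_1,\dots,e_N\in\mathcal W$ with $\|\sum_{i\le j}e_i-\sum_{i>j}e_i\|_{E^*}>N-\delta$ for every $j$.

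In the last case, almost norming functionals realize thresholds with margin $1-\delta$, so $\mathcal S_n=1$ for all $n$.

Consequently, for a non-degenerate, non-quadratic loss, Mirror Descent learns exactly when $E$ is superreflexive. For a quadratic loss, non-trivial type suffices. On James's non-reflexive space of type 2 [11], it solves least squares at rate $n^{-1/2}$ and cannot solve logistic regression.

## 8 Conclusion and Discussion

For update (1), the universality theorem of [16] extends to statistical supervised learning exactly when the loss is quadratic, among non-degenerate losses. For the absolute loss on binary classes, the online-to-batch bound is already the best that any regularizer can achieve.

The obstruction is not a lack of first-order information. For a smooth loss, one can evaluate a fresh minibatch gradient at the running average and take a Frank–Wolfe step, as in [10]. With $T$ batches of size $b$, the recursion in the proof of Theorem 1 gives error $O_\ell(\mathcal R_b+(1+\log T)/T)$. This one-pass method learns whenever $\mathcal R_n\to0$. Theorem 3 therefore cannot follow from a lower bound on oracle complexity.

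Some questions remain. Our lower bounds use the fact that the iterate is a subgradient of a convex function at the accumulated gradient. We have not proved them for runs with active Bregman projections, or for outputs other than the uniform average. We also do not know whether $\mathrm{MD}_n\ge c\,\mathcal S_n$ holds for the absolute loss in every geometry, or what the exact rate is for smooth non-quadratic losses.

## Appendix

Let $\Phi(\theta)=\max_{w\in\mathcal W}\{\langle\theta,w\rangle-\Psi(w)\}$, shifted by a constant so that $\Phi(0)=0$. Then
$$\langle\theta'-\theta,M(\theta)\rangle\le\Phi(\theta')-\Phi(\theta)\le\langle\theta'-\theta,M(\theta')\rangle. \tag{2}$$
The function $\Phi$ is convex and 1-Lipschitz for $\|\cdot\|$, and $a\mapsto\langle x,M(\theta+ax)\rangle$ is nondecreasing. The same holds for the $\Phi_t$ and $M_t$ associated with $\Psi_t$.

### Proof of Theorem 1

We first show that
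$$\mathcal R_t\le2\sqrt{n/t}\;\mathcal R_n\qquad(t\le n). \tag{3}$$
Repeat each of $t$ inputs $k=\lfloor n/t\rfloor\ge n/(2t)$ times and pad with zeros. A sum of $k$ signs is symmetric, with expected absolute value at least $\sqrt{k/2}$. Jensen's inequality over these absolute values gives $n\mathcal R_n\ge\sqrt{k/2}\;t\mathcal R_t$, which implies (3).

Let $G(w)=\mathbb E[\ell'(\langle x,w\rangle,y)x]$. Since $G$ is affine,
$$\theta_t=-tG(\bar w_t)+Z_t,\qquad Z_t=\sum_{s\le t}\big(G(w_s)-\ell'(\langle x_s,w_s\rangle,y_s)x_s\big).$$

To bound $Z_t$, let $g$ be a function of the example with $|g|\le1$, and let $(g',x')$ be an independent copy of $(g,x)$. For every convex $\Lambda$, Jensen's inequality and symmetry give
$$\mathbb E\Lambda(\mathbb E[gx]-gx)\le\mathbb E\Lambda(\sigma(g'x'-gx))\le\mathbb E\Lambda(2\sigma gx)\le\mathbb E\Lambda(2\sigma x).$$
Apply this conditionally on the past for $s=t,t-1,\dots,1$, with
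$$\Lambda(\theta)=\mathbb E_{\sigma,\tilde x}\Big\|Z_{s-1}+\theta+2\sum_{s<j\le t}\sigma_j\tilde x_j\Big\|,$$
where the $\tilde x_j$ are fresh inputs. We obtain $\mathbb E\|Z_t\|\le2t\mathcal R_t$.

Fix $w\in\mathcal W$ and put $\Delta_t=L(\bar w_t)-L(w)$. The choice of $w_{t+1}$ gives $\langle\theta_t,w_{t+1}-w\rangle\ge-A$, so
$$\langle G(\bar w_t),w_{t+1}-w\rangle\le\frac{A+2\|Z_t\|}{t}.$$
Convexity gives $\langle G(\bar w_t),w-\bar w_t\rangle\le-\Delta_t$. Also $\ell''\le1$, because $|\ell'|\le1$ on $[-1,1]$. Expanding $L$ at $\bar w_t$, with $\bar w_{t+1}-\bar w_t=(w_{t+1}-\bar w_t)/(t+1)$, yields
$$(t+1)\Delta_{t+1}\le t\Delta_t+\frac{A+2\|Z_t\|}{t}+\frac2{t+1}.$$
Sum over $t$, using $\Delta_1\le2$ and the consequence $\sum_{t\le n}\mathcal R_t\le4n\mathcal R_n$ of (3). This proves the first bound. For $A=0$, its second term is at most $4/\sqrt n\le8\mathcal R_n$, by (3) and $\mathcal R_1=1$.

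The lower bound is a standard argument (compare [17]). Take $N=16n$ inputs and random signs, and use the uniform distribution on the losses $-\sigma_i\langle x_i,w\rangle$. The signs of unsampled indices are independent of the output, so the learner's expected risk is at least $-n\mathcal R_n/N$. The expected optimal risk can be made arbitrarily close to $-\mathcal R_N$, and $\mathcal R_N\ge\mathcal R_n/8$ by (3). ∎

### Proof of Theorem 2

Let $\varepsilon$ be the worst-case expected excess risk of the algorithm. An example $(x,\pm2)$ has loss $2\mp\langle x,w\rangle$ and adds $\pm x$ to the state. Since $w_1$ is independent of the data, one of these two point masses has excess risk at least $\|x\|/n$. Hence $\varepsilon\ge1/n$.

Fix a tree $x_j=x_j(\sigma)$ of depth $m$. Put $\bar z=\frac1m\sum_j\sigma_jx_j$ and $v=\mathbb E\|\bar z\|\in(0,1]$. It suffices to prove $\varepsilon\ge cv^4\min\{v,\sqrt{m/n}\}$. We may therefore assume $\varepsilon\le c_0v^5$ for a small absolute constant $c_0$. Set
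$$\rho=512\,\varepsilon/v^2\le\tfrac12,\qquad\beta=v/128.$$

**Step 1: an unstable prediction.** For $r\in[0,1/2]$, let $I_1,I_2,\dots$ be i.i.d., equal to each of $1,\dots,m$ with probability $r/m$ and to $0$ otherwise. Define
$$\zeta_t^k=\sum_{s\le t:\ 1\le I_s<k}\sigma_{I_s}x_{I_s},\qquad\zeta_t=\zeta_t^{m+1},\qquad N_t^k=\#\{s\le t:I_s=k\}.$$
Given $\sigma$, the process $\zeta_t$ is the state of the algorithm on the distribution with mass $r/m$ on each $(x_j,2\sigma_j)$ and the remaining mass on input $0$. Its risk is a constant minus $r\langle\bar z,w\rangle$. Thus
$$d_t(r):=\mathbb E\big[\|\bar z\|-\langle\bar z,M_t(\zeta_{t-1})\rangle\big]$$
has a nonnegative integrand and satisfies
$$\frac1n\sum_{t=1}^nd_t(r)\le\min\{2,\varepsilon/r\}\le\sqrt{2\varepsilon/r}. \tag{4}$$

For $t\ge2$, let $f_t(r)=\mathbb E\Phi_t(\zeta_{t-1})$, a polynomial in $r$ with $f_t(0)=0$. Differentiating the product measure and using (2),
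$$\frac{f_t'(r)}{t-1}=\frac1m\sum_j\mathbb E\big[\Phi_t(\zeta_{t-2}+\sigma_jx_j)-\Phi_t(\zeta_{t-2})\big]\ge\mathbb E\langle\bar z,M_t(\zeta_{t-2})\rangle\ge v-2d_t(r). \tag{5}$$
The last inequality holds because $\zeta_{t-1}=\zeta_{t-2}$ on the independent event $I_{t-1}=0$, which has probability at least $1/2$.

From now on take $r=\rho$. For $a\ge0$, define
$$\Gamma_t^k(\theta,a)=\langle x_k,M_t(\theta+ax_k)-M_t(\theta-ax_k)\rangle\in[0,2].$$
This is nondecreasing in $a$. We have $\zeta^{k+1}_{t-1}=\zeta^k_{t-1}+N^k_{t-1}\sigma_kx_k$, and neither $\zeta^k_{t-1}$ nor $x_k$ depends on $\sigma_k$. Hence (2) gives
$$\begin{aligned}
\mathbb E\big[\Phi_t(\zeta_{t-1}^{k+1})-\Phi_t(\zeta_{t-1}^k)\big]
&\le\tfrac12\,\mathbb E\big[N_{t-1}^k\,\Gamma_t^k(\zeta_{t-1}^k,N_{t-1}^k)\big]\\
&=\frac{(t-1)\rho}{2m}\,\mathbb E\,\Gamma_t^k(\zeta_{t-2}^k,N_{t-2}^k+1)\\
&\le\frac{(t-1)\rho}{m}\,\mathbb E\,\Gamma_t^k(\zeta_{t-1}^k,N_{t-1}^k+1).
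\end{aligned}$$
For the equality, write $N_{t-1}^k$ as a sum of indicators and use exchangeability. The last line again uses the event $I_{t-1}=0$.

The left sides sum over $k$ to $f_t(\rho)$. Compare this with the integral of (5), and use (4). For independent uniform $k\in\{1,\dots,m\}$ and $t\in\{1,\dots,n\}$, we get
$$\mathbb E\,\Gamma_t^k(\zeta_{t-1}^k,N_{t-1}^k+1)\ge v\Big(1-\frac1n\Big)-4\sqrt{2\varepsilon/\rho}\ge\frac v2.$$
Let $T=\lceil8\rho n/(mv)\rceil$. By Markov's inequality, $N_{t-1}^k+1>T$ has probability at most $v/8$. Therefore
$$\mathbb E\,\Gamma_t^k(\zeta_{t-1}^k,T)\ge v/4. \tag{6}$$

**Step 2: two ordered runs.** Fix $\sigma$ and $k$, and write
$$x=x_k,\qquad P_t(a)=\langle x,M_t(\zeta_{t-1}^k+ax)\rangle.$$
Call $y$ *admissible* if $|y|\le\|x\|-4\beta$. We discard a Lebesgue-null set of $y$, so that almost surely $y\ne P_t(a)$ for all $t$ and all integers $a$.

For admissible $y$, couple two i.i.d. samples, indexed by $+$ and $-$. If $1\le I_t<k$, both receive $(x_{I_t},2\sigma_{I_t})$. The other rounds have probability $\pi\ge1/2$, and in them a common coin chooses between two options:

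- an *anchor*, with probability $(1+\beta)/2$, in which both runs receive $(x,y)$;
- a *push*, with probability $(1-\beta)/2$, in which run $\pm$ receives $(x,\pm2)$.

The states are $\zeta_t^k+a_t^\pm x$ for integers $a_t^\pm$. The predictions at $x$ are $p_t^\pm=P_t(a_{t-1}^\pm)$.

In either distribution, the anchors and pushes contribute a risk that exceeds its value at $p=y$ by at least $\pi\beta|p-y|$, where $p=\langle x,w\rangle$. Some $w\in\mathcal W$ has $p=y$, and the rest of the risk varies by at most $2\rho$ over $\mathcal W$. Thus each averaged prediction is within $(\varepsilon+2\rho)/(\pi\beta)$ of $y$ in expectation, and
$$\frac1n\sum_t\mathbb E[p_t^+-p_t^-]\le12\rho/\beta. \tag{7}$$

Say that round $t$ is *split* if $p_t^-<y<p_t^+$. We claim that the gap $a_t^+-a_t^-$ is always a nonnegative even integer, so that $p_t^+\ge p_t^-$. A push increases the gap by $2$. An anchor decreases it by $2$ in a split round and otherwise preserves it. A split round requires a positive gap, which proves the claim by induction.

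The type of example $t$ is independent of whether round $t$ is split. So, if $s$ is the expected fraction of split rounds,
$$\mathbb E[a_n^+-a_n^-]=n\pi\big((1-\beta)-(1+\beta)s\big). \tag{8}$$

**Step 3: most rounds are split.** Consider an auxiliary run that receives the same examples when $1\le I_t<k$. In the other rounds it receives $(x,2)$ with probability $\beta/4$, and input $0$ otherwise. Let $K$ be the number of these other rounds in which it receives $(x,2)$. Then $\mathbb EK\le\beta n/4$, and its prediction at $x$ in round $t$ is at most $P_t(K)$. Its risk guarantee gives
$$\frac1n\sum_t\mathbb E\big[\|x\|-P_t(K)\big]\le\frac{\varepsilon+2\rho}{\pi\beta/4}\le\frac{24\rho}\beta.$$
Hence the number $B$ of rounds with $P_t(K)\le y$ satisfies $\mathbb EB\le6n\rho/\beta^2$.

Let $\xi_t$ be $1$ for a push, $-1$ for an anchor, and $0$ otherwise. Whenever $a_{t-1}^+>K$, the increment of $a^+$ equals $\xi_t$, except possibly in those $B$ rounds. Considering the last time at which $a^+\le K$, we obtain
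$$a_n^+\le K+1+2B+\max_{0\le j\le n}\sum_{t>j}\xi_t.$$
The $\xi_t$ are i.i.d. with negative mean, so Doob's inequality bounds the expected maximum by $2\sqrt n$. Since $1/n\le\varepsilon\le c_0v^5$, for small $c_0$ we have
$$\frac{\mathbb Ea_n^+}{n}\le\frac\beta4+3\sqrt\varepsilon+\frac{12\rho}{\beta^2}\le\frac\beta2.$$
The symmetric argument gives $\mathbb E[-a_n^-]\le\beta n/2$. By (8), $s\ge1-4\beta=1-v/32$.

**Step 4: a random level.** Now draw $\sigma$, $k$, $t$ and $y\in[-1,1]$ independently and uniformly. Consider the $2T$ intervals $(P_t(j),P_t(j+1))$ with $-T\le j<T$. They do not depend on $y$, they lie in $[-\|x\|,\|x\|]$, and by (6) their expected total length is at least $v/4$.

The intervals shorter than $v/(32T)$ have total length at most $v/16$. The inadmissible points of $[-\|x\|,\|x\|]$ also have measure at most $v/16$. So, with probability at least $v/16$, the level $y$ is admissible and lies in an interval of length at least $v/(32T)$. By Step 3, with probability at least $v/32$ this happens and the round is also split.

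On that event, monotonicity of $P_t$ and integrality of $a^\pm$ force $[p_t^-,p_t^+]$ to contain the whole interval. Since $p_t^+\ge p_t^-$ for every admissible $y$, (7) gives
$$\frac v{32}\cdot\frac v{32T}\le\frac{12\rho}\beta.$$
Substituting $\beta=v/128$ and $T\le1+8\rho n/(mv)$ yields $\rho\ge c'v^2\min\{v,\sqrt{m/n}\}$ for an absolute $c'>0$. The theorem follows from $\varepsilon=\rho v^2/512$. ∎

### Proof of Theorem 3

**Step 1: the chord.** Choose a label $y_1$ and $\alpha\in(0,1)$ such that $\ell(\cdot,y_1)$ is differentiable at $\pm\alpha$ and not quadratic on $[-\alpha,\alpha]$. Put $\phi(p)=\ell(\alpha p,y_1)$. Let $h$ be the affine function with $h(\pm1)=\phi'(\pm1)$. Its slope $\lambda$ is positive, since otherwise $\phi$ would be affine.

Because $\phi$ is not quadratic, $\phi'\ne h$ on a set of positive measure. Pick a point of differentiability $p_0\in(-1,1)$ in this set with $q:=h(p_0)\ne0$. The function $F(p)=\phi(p)-qp$ is 2-Lipschitz and has $F'(p_0)\ne0$, so
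$$\Delta:=F(p_0)-\min_{[-1,1]}F>0.$$

We will choose $\delta\le1/5$, an integer $J$, and $\rho,\varepsilon>0$, in that order and depending only on $\ell$. Suppose that $\mathcal S_n>1-\varepsilon$ and that some regularizer has worst-case excess risk at most $\varepsilon$. We derive a contradiction.

Since $\phi'$ is continuous at $\pm1$, there is $K=K(\delta,\ell)$ with
$$|\phi'(p)-\phi'(s)|\le\delta+K|p-s|\qquad(s=\pm1,\ |p|\le1). \tag{9}$$

Let $y_0$ witness non-degeneracy, and put $\kappa=\ell'(0,y_0)$. Call the example $(-\xi x/\kappa,y_0)$ the *nudge* $\xi x$. By differentiability at $0$, there is $\xi_0\in(0,1/2]$ such that the following holds for all $|\xi|\le\xi_0$ and $x\in\mathcal X$. The input of the nudge lies in $\mathcal X$, and every slope of its loss, as a function of $\langle x,w\rangle$, has the form $-\xi\omega$ with $|\omega-1|\le\delta$. In particular, the nudge adds such a multiple $\xi\omega x$ to the state.

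**Step 2: the potential is close to the norm.** Run the algorithm on the point mass at the nudge $\xi_0x$. Write $\theta_t=u_tx$ and $p_t=\langle x,w_t\rangle$. The risk guarantee gives
$$(1-\delta)\,\xi_0\sum_t(\|x\|-p_t)\le n\varepsilon.$$
By (2),
$$u_n\|x\|-\Phi(u_nx)\le\sum_t(u_t-u_{t-1})(\|x\|-p_t)\le2n\varepsilon.$$
The function $u\mapsto u\|x\|-\Phi(ux)$ is nondecreasing, and $u_n\ge\xi_0n/2$. Therefore
$$\Phi(ux)\ge u\|x\|-2n\varepsilon\qquad(x\in\mathcal X,\ 0\le u\le\xi_0n/2). \tag{10}$$
Choosing the sign of $x$ so that $p_1\le0$, and letting $\|x\|\to1$, we also get
$$1/n\le2\varepsilon/\xi_0. \tag{11}$$

**Step 3: a kink along a ray.** Set $\gamma=2^{-J}\xi_0/10$ and require $\rho\le\gamma/2$. For a tree of depth $n$, write $z_k=\frac1n\sum_{j<k}\sigma_jx_j\in\mathcal X$, and choose the tree so that $\mathbb E\|z_{n+1}\|\ge1-\varepsilon$. Define
$$Q_k(u,a)=\frac{\Phi(uz_k+ax_k)+\Phi(uz_k-ax_k)-2\Phi(uz_k)}{2a}\in[0,\|x_k\|].$$
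By convexity, this is nondecreasing in $a>0$. For uniform $k$ and $0<u\le2\rho n$, telescoping and (10) give
$$u\,\mathbb EQ_k(u,\gamma)\ge u\,\mathbb EQ_k(u,u/n)=\mathbb E\Phi(uz_{n+1})\ge u-3n\varepsilon.$$
So $\mathbb E[1-Q_k(u,\gamma)]\le\min\{1,3n\varepsilon/u\}\le\sqrt{3n\varepsilon/u}$. Integrating over $u$, we can fix $\sigma$ and $k$ such that $b(u):=1-Q_k(u,\gamma)$ satisfies
$$\int_0^{2\rho n}b(u)\,du\le5n\sqrt{\varepsilon\rho}. \tag{12}$$

Write $x=x_k$ and $z=z_k$. The function $b$ is $(2/\gamma)$-Lipschitz. Since $b\ge1-\|x\|$, (12) gives $1-\|x\|\le3\sqrt{\varepsilon/\rho}$.

The two quotients $(\Phi(uz\pm\gamma x)-\Phi(uz))/\gamma$ are at most $1$ and sum to $2-2b(u)$, so each is at least $1-2b(u)$. By (2) and monotonicity,
$$\big|\langle x,M(uz+ax)\rangle-\operatorname{sign}(a)\big|\le2b(u)\qquad(|a|\ge\gamma). \tag{13}$$

**Step 4: the distribution.** Let $\xi$ be uniform on $\{\operatorname{sign}(q)2^{-j}\xi_0:1\le j\le J\}$. Define $\pi\in(0,1)$ by $(1-\pi)\mathbb E\xi=\pi q$, so that $\pi\le1/(J|q|)$. An example is

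- the nudge $\rho z$, with probability $1/2$;
- $(\alpha x,y_1)$, with probability $\pi/2$;
- the nudge $\xi x$, with probability $(1-\pi)/2$.

Write $\theta_t=u_tz+a_tx$, where the first type updates $u$ and the others update $a$. Let $p_t=\langle x,w_t\rangle$. Let $s_t=1$ if $a_{t-1}>0$, and $s_t=-1$ otherwise. We show that $p_t$ is usually close to $s_t$.

Given the past, the $J$ possible increments of $a$ from a nudge $\xi x$ are more than $2\gamma$ apart, because $\delta\le1/5$. At most one of them lands in $[-\gamma,\gamma]$. Thus
$$\mathbb P(|a_t|\le\gamma)\le\tfrac12\,\mathbb P(|a_{t-1}|\le\gamma)+\tfrac12(\pi+1/J),$$
and so $\mathbb P(|a_t|\le\gamma)\le2^{-t}+\pi+1/J$.

Next, the Lipschitz bound on $b$ gives
$$b(u_{t-1})\le\frac2\rho\int_{u_{t-1}}^{u_{t-1}+\rho/2}b+\frac\rho\gamma.$$
Over rounds of the first type, these intervals are disjoint and lie in $[0,2\rho n]$. Each round has that type with probability $1/2$, independently of the past. By (12),
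$$\frac1n\sum_t\mathbb Eb(u_{t-1})\le20\sqrt{\varepsilon/\rho}+2\rho/\gamma.$$
Combining these two estimates with (13),
$$\tau:=\frac1n\sum_t\mathbb E|p_t-s_t|\le\frac4n+2\pi+\frac2J+\frac{4\rho}\gamma+40\sqrt{\varepsilon/\rho}. \tag{14}$$

**Step 5: the average is close to $p_0$.** The conditional mean of $a_t-a_{t-1}$ is $\frac\pi2(q\omega_t-\phi'(p_t))$ for some $\omega_t$ with $|\omega_t-1|\le\delta$. Also $q-\phi'(s_t)=\lambda(p_0-s_t)$. Using (9), we can therefore write
$$a_t-a_{t-1}=\tfrac\pi2\big(\lambda(p_0-s_t)+e_t\big)+D_t-D_{t-1},\qquad|e_t|\le2\delta+K|p_t-s_t|, \tag{15}$$
where $D$ is a martingale with $D_0=0$ and $\mathbb ED_n^2\le n$.

The term $\lambda(p_0-s_t)$ is negative when $a_{t-1}>0$ and positive when $a_{t-1}<0$, and the increments of $a$ are at most $1$ in size. Summing (15) over the final stretch on which $a$ has constant sign gives
$$|a_n|\le1+\frac\pi2\sum_t|e_t|+2\max_t|D_t|.$$
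Now sum (15) over all rounds and use $\mathbb E\max_t|D_t|\le2\sqrt n$ and $\mathbb E|D_n|\le\sqrt n$. For $\bar p=\langle x,\bar w_n\rangle$ we obtain
$$\mathbb E|\bar p-p_0|\le\tau+\frac1\lambda\Big(4\delta+2K\tau+\frac{12}{\pi\sqrt n}\Big). \tag{16}$$

Up to an additive constant, $L(w)$ is within $\pi\delta/2+\rho$ of $\frac\pi2F(\langle x,w\rangle)$. Since $\langle x,w\rangle$ ranges over $[-\|x\|,\|x\|]$,
$$\mathbb EL(\bar w_n)-\inf_{\mathcal W}L\ge\frac\pi2\Big(\Delta-2\,\mathbb E|\bar p-p_0|-6\sqrt{\varepsilon/\rho}-2\delta\Big)-2\rho. \tag{17}$$

It remains to choose the parameters.

1. Take $\delta$ small compared with $\lambda\Delta$. This fixes $K$ and $\xi_0$.
2. Take $J$ so large that $(1+2K/\lambda)(\pi+1/J)$ is small compared with $\Delta$. This fixes $\pi$ and $\gamma$.
3. Take $\rho$ so small that $(1+2K/\lambda)\rho/\gamma$ and $\rho/\pi$ are small compared with $\Delta$.
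4. Take $\varepsilon<\pi\Delta/4$ so small that the remaining terms in (14), (16) and (17) are negligible. This is possible because (11) bounds $1/n$ by a multiple of $\varepsilon$.

The right side of (17) is then at least $\pi\Delta/4>\varepsilon$, a contradiction. The theorem holds with $c_\ell=\varepsilon$. Every distribution used in the proof is supported on multiples of at most two inputs. ∎
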